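\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq0}}
\newcommand{\Zp}{\mathbb Z_{\geq0}}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Ni}{{\mathcal N_i}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\id}{id}

\title{A short proof of the Noroozi--Sharifi guarantees for distributed
model predictive control via elimination and compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noroozi and Sharifi recently analyzed a distributed model predictive
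controller whose terminal constraint is a finite-step small-gain inequality.
For Lipschitz networks, an initially feasible scheme stays feasible as long as
a shift-margin condition and a one-step terminal test hold. If the gains
satisfy the cyclic small-gain condition and the states and predictions remain
in a compact set, the closed loop obeys a practical $M$-step Lyapunov estimate
and converges when the mismatch bound tends to zero. This paper gives a
shorter, self-contained proof of these guarantees with no additional
hypotheses. The small-gain scaling functions, previously imported from a
path-existence theorem, are constructed by eliminating one subsystem at a time
and taking midpoints. A compactness lemma then gives the Lyapunov estimate
directly in maximum form, and a single limit superior gives both the ultimate
bound and convergence. For linear networks with polyhedral constraints,
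quadratic local functions and linear gains, the original estimates are
recovered with the same constants and, as originally, without compactness.
\end{abstract}

\section{Introduction}

In a large network of coupled systems, each controller has to respect its
constraints while knowing only part of what its neighbors will do. Distributed
model predictive control (DMPC) addresses this task through local optimal
control problems (OCPs) and exchanged predictions \cite{Scattolini.2009}.
Finite-step Lyapunov functions are attractive here because they need only
decrease after $M$ steps. This freedom leads to constructive converse theorems
\cite{Geiselhart.2014}, relaxed small-gain conditions \cite{Geiselhart.2015},
and centralized predictive controllers based on finite-step control Lyapunov
functions (fs-CLFs) \cite{Noroozi.2020}.

Noroozi and Sharifi \cite{NS} carried this approach over to DMPC. Their main
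result has a feasibility part and a stability part. The first states that a
shift-margin condition and a one-step terminal test propagate feasibility
\cite[Theorem~1 and Corollary~1]{NS}. The second concerns feasible executions
in a compact set under the cyclic small-gain condition
\cite[Propositions~4 and~5, Lemma~4]{NS}. Its core is the estimate
\[
 V(x(t+M))\leq\max\{\widehat\alpha(V(x(t))),\widehat\gamma(\rho(t))\},
 \qquad \widehat\alpha<\id,
\]
where $V$ is a maximum of rescaled local functions and $\rho$ bounds the
prediction and reoptimization mismatch. For linear networks, both parts are
collected with explicit constants in \cite[Theorem~3]{NS}. We reprove all of
these statements.

Most of the work in \cite{NS}, which contains the only earlier proof we know
of, lies in the stability part. The scaling functions are taken from
\cite[Theorem~5.5]{Ruffer.2010}. A modulus of continuity, regularized by
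integration, gives an additive estimate. This is converted into maximum form
by a weak triangle inequality, which requires a sufficiently small auxiliary
comparison function and a piecewise extension of the decay rate. Bounded and
vanishing mismatch are then treated separately.

Several constructions of scaling functions are available. For two subsystems,
Jiang et al.\ \cite{Jiang.1996} insert a function between one gain and the
inverse of the other. Dashkovskiy et al.\ \cite{Dashkovskiy.2010} treat general
gain operators through the Knaster--Kuratowski--Mazurkiewicz theorem. For
max-type gains, Karafyllis and Jiang \cite{Karafyllis.2011} give an explicit
closure formula; see also \cite{Ruffer.2016}. That formula by itself does not
give the strict inequality in every component that is needed here: if
$\gamma_{12}=2\id$ is the only nonzero gain, it gives
$\gamma_{12}\circ\sigma_2=\sigma_1$. The closest predecessor of our construction
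is due to Dashkovskiy and Kosmykov \cite{Kosmykov.2012}, who aggregate
particular subgraphs and lift non-strict scalings from the reduced network.
Removing one subsystem at a time is also familiar from trajectory-based
small-gain proofs \cite{Tiwari.2009}, and is a form of Fourier--Motzkin
elimination \cite{Schrijver.1986}. We combine it with the insertion step of
\cite{Jiang.1996}, which provides strictness at no extra cost.

Our other tools are standard as well. The compactness lemma belongs to the
comparison-function results surveyed in \cite{Kellett.2014}. Gains are obtained
from compactness in discrete-time input-to-state stability theory
\cite{Jiang.2001}, and passing to the limit superior is the asymptotic-gain
argument of \cite{Teel.1996}. The shifted candidate, the error recursion, the
intermediate-time cost comparison and the quadratic perturbation bound are
those of \cite{NS}. We include their short proofs, so that no cited result is
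needed below.

The simplification consists of three steps.
\begin{enumerate}
\item A finite induction using only maxima, minima, compositions, inverses and
midpoints replaces the path-existence theorem (Lemma~\ref{lem:scaling}).
\item One application of a compactness lemma (Lemma~\ref{lem:compact}) gives the
maximum estimate. The additive estimate, the weak triangle inequality, the
auxiliary function and the piecewise extension all disappear, and the decay
rate becomes explicit and independent of the compact set. The same lemma
replaces the integral regularization.
\item One limit superior gives the ultimate bound and convergence together, in
both the nonlinear and the linear case.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting and proves the two lemmas.
Section~\ref{sec:dmpc} recalls the controller.
Section~\ref{sec:guarantees} proves the feasibility and stability guarantees,
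Section~\ref{sec:linear} treats linear networks, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

This section describes the network and proves two lemmas that are independent
of the controller.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. For a vector partitioned by subsystems,
$\|v\|_\infty:=\max_i\|v_i\|$. We write $[a]_+:=\max\{a,0\}$, and an empty
maximum is zero. The closed ball of radius $r$ about the origin is $\B_r$, and
$\mathcal S\ominus\B_r:=\{z:z+\B_r\subseteq\mathcal S\}$.

The class $\Kinf$ consists of the increasing homeomorphisms of $\Rp$. It is
closed under sums, positive multiples, compositions, inverses, and finite
maxima and minima. We write $\alpha<\gamma$ if $\alpha(s)<\gamma(s)$ for all
$s>0$, and $\alpha^k$ for the $k$th iterate. A function
$\beta:\Rp\times\Zp\to\Rp$ is of class $\KL$ if it is continuous, strictly
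increasing and zero at zero in its first argument, and nonincreasing with limit
zero in its second.

\subsection{System description}
The network consists of the subsystems
\begin{equation}\label{eq:system}
 x_i(t+1)=g_i\bigl(x_i(t),x_{\Ni}(t),u_i(t)\bigr),\qquad i=1,\ldots,\ell,
\end{equation}
where $x_{\Ni}$ stacks the states of the neighbors of $i$. The constraints are
$x_i\in\X_i\subseteq\R^{n_i}$ and $u_i\in\U_i\subseteq\R^{m_i}$, with products
$\X\subseteq\R^n$ and $\U$. The map $g_i$ is defined on
$\X_i\times\prod_{j\in\Ni}\X_j\times\U_i$ (on the whole space in
Section~\ref{sec:linear}). Throughout, it is assumed to satisfy on its domain
\begin{equation}\label{eq:lip}
 \|g_i(y,w,v)-g_i(y',w',v')\|
 \leq L_{i,1}\|y-y'\|+L_{i,2}\|w-w'\|_\infty+L_{i,3}\|v-v'\|
\end{equation}
with nonnegative constants $L_{i,1},L_{i,2},L_{i,3}$.

\subsection{Small-gain condition}

\begin{assumption}\label{ass:sg}
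The functions $W_i:\R^{n_i}\to\Rp$ are continuous and satisfy
$\ul\alpha_i(\|\xi_i\|)\leq W_i(\xi_i)\leq\ol\alpha_i(\|\xi_i\|)$ for some
$\ul\alpha_i,\ol\alpha_i\in\Kinf$. The gains $\gamma_{ij}\in\Kinf\cup\{0\}$
satisfy
\begin{equation}\label{eq:cycle}
 \gamma_{i_1i_2}\circ\gamma_{i_2i_3}\circ\cdots\circ\gamma_{i_ki_1}<\id
\end{equation}
for all $k\geq1$ and all distinct $i_1,\ldots,i_k$.
\end{assumption}

This is \cite[Assumption~1]{NS} without the admissible finite-step feedback,
which the proofs do not require.

\begin{lemma}[Scaling by elimination]\label{lem:scaling}
If gains $\gamma_{ij}\in\Kinf\cup\{0\}$ satisfy \eqref{eq:cycle}, then there are
$\sigma_1,\ldots,\sigma_\ell\in\Kinf$ with
\begin{equation}\label{eq:scaling}
 \gamma_{ij}\circ\sigma_j<\sigma_i\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:cycle} also holds for cycles with repeated indices, by
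induction on their length. Indeed, the factors between two occurrences of an
index form a shorter cycle, so deleting them does not decrease the composition,
and what remains is again a shorter cycle.

We now induct on $\ell$, taking $\sigma_1=\id$ if $\ell=1$. For $\ell>1$,
eliminate the last subsystem by setting
\[
 \gamma'_{ij}:=\max\{\gamma_{ij},\gamma_{i\ell}\circ\gamma_{\ell j}\},
 \qquad i,j<\ell.
\]
Nondecreasing functions distribute over maxima, so each cycle composition of
the $\gamma'_{ij}$ is a finite maximum of cycle compositions of the
$\gamma_{ij}$, and is therefore $<\id$. Hence there are
$\sigma_1,\ldots,\sigma_{\ell-1}\in\Kinf$ with
$\gamma'_{ij}\circ\sigma_j<\sigma_i$. This gives \eqref{eq:scaling} for
$i,j<\ell$. Put
\[
 \ul\sigma:=\max_{j<\ell}\gamma_{\ell j}\circ\sigma_j,\qquad
 \ol\sigma:=\min\Bigl(\{\ul\sigma+\id\}\cup
 \{\gamma_{i\ell}^{-1}\circ\sigma_i:i<\ell,\ \gamma_{i\ell}\neq0\}\Bigr).
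\]
Since $\gamma_{i\ell}\circ\gamma_{\ell j}\circ\sigma_j<\sigma_i$, we have
$\ul\sigma<\ol\sigma$. Take $\sigma_\ell:=(\ul\sigma+\ol\sigma)/2\in\Kinf$. Then
$\ul\sigma<\sigma_\ell$ gives \eqref{eq:scaling} for $j<i=\ell$, and
$\sigma_\ell<\ol\sigma$ gives it for $i<j=\ell$. The case $i=j=\ell$ follows from
$\gamma_{\ell\ell}<\id$.
\end{proof}

Given any scaling that satisfies \eqref{eq:scaling}, define the continuous
functions
\begin{equation}\label{eq:V}
 V(x):=\max_i\sigma_i^{-1}(W_i(x_i)),\qquad
 \alpha:=\max_{i,j}\sigma_i^{-1}\circ\gamma_{ij}\circ\sigma_j<\id.
\end{equation}
Since $\|x\|/\sqrt\ell\leq\|x\|_\infty\leq\|x\|$, we have
\begin{equation}\label{eq:Vbounds}
 \ul\alpha_V(\|x\|)\leq V(x)\leq\ol\alpha_V(\|x\|)
\end{equation}
with the $\Kinf$ functions
$\ul\alpha_V(s):=\min_i\sigma_i^{-1}(\ul\alpha_i(s/\sqrt\ell))$ and
$\ol\alpha_V:=\max_i\sigma_i^{-1}\circ\ol\alpha_i$.

\subsection{Comparison on compact sets}

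\begin{lemma}[Comparison from zero sets]\label{lem:compact}
Let $\mathcal C$ be compact and let $f,h:\mathcal C\to\Rp$ be continuous. If $f$
vanishes wherever $h$ does, then $f\leq\gamma\circ h$ for some $\gamma\in\Kinf$.
\end{lemma}

\begin{proof}
We may assume $\mathcal C\neq\varnothing$. The function
\[
 \mu(s):=\min_{p\in\mathcal C}\bigl(h(p)+[s-f(p)]_+\bigr)
\]
is nondecreasing, $1$-Lipschitz and unbounded. It is positive for $s>0$,
because the two summands cannot then vanish together. Thus
$\varphi(s):=s\mu(s)/(1+s)$ is of class $\Kinf$, and
$\varphi(f(p))\leq\mu(f(p))\leq h(p)$. Take $\gamma:=\varphi^{-1}$.
\end{proof}

In particular, for compact $\mathcal Z\subset\R^n$, the choice
$\mathcal C=\mathcal Z^2$ gives $\omega_V\in\Kinf$ with
\begin{equation}\label{eq:modulus}
 |V(y)-V(z)|\leq\omega_V(\|y-z\|),\qquad y,z\in\mathcal Z.
\end{equation}

\section{Distributed MPC via fs-CLF}\label{sec:dmpc}

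We recall the controller of \cite{NS}. Fix a horizon $M\geq2$ and a weight
$\lambda>0$. Stars denote the solution of the local OCP below; our $x_i^\star$
is written $x_i^{\mathrm{nom},\star}$ in \cite{NS}.

\subsection{Distributed communication requirements}
At time $t$, subsystem $j$ sends its neighbors a packet with
$\bar x_j(0|t)=x_j(t)$, $\bar r_j(0|t)=0$, and
\[
 \bar x_j(l|t)=x_j^\star(l+1|t-1),\qquad
 \bar r_j(l|t)=r_j^\star(l+1|t-1),\qquad 1\leq l<M.
\]
It also sends $W_j(x_j(t))$ to each $i$ with $\gamma_{ij}\neq0$. Subsystem $i$
computes
\begin{align*}
 b_i(t)&:=\max_j\gamma_{ij}(W_j(x_j(t))),\\
 d_i(l|t)&:=L_{i,2}\|\bar x_{\Ni}(l|t)-\bar x_{\Ni}(l+1|t-1)\|_\infty,
 &&0\leq l<M-1,\\
 \mathcal B_i(l|t)&:=L_{i,2}\max_{j\in\Ni}\bar r_j(l|t)+d_i(l|t),
 &&0\leq l<M,
\end{align*}
where $d_i(M-1|t)\geq0$ is a design parameter. At $t=0$, an initialization
supplies the data that refer to time $-1$.

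\subsection{Local distributed OCP}

\begin{problem}\label{prob:ocp}
With $z_i(0)=x_i(t)$ and $r_i(0)=0$, minimize
$\sum_{l=0}^{M-1}W_i(z_i(l))+\lambda\sum_{l=1}^{M-1}r_i(l)$ over the inputs
$v_i(l)$ and the radii $r_i(l)\geq0$, subject to
\begin{align*}
 &z_i(l+1)=g_i\bigl(z_i(l),\bar x_{\Ni}(l|t),v_i(l)\bigr),\quad v_i(l)\in\U_i,
 &&0\leq l<M,\\
 &r_i(l+1)\geq L_{i,1}r_i(l)+\mathcal B_i(l|t),&&0\leq l<M-1,\\
 &z_i(l)\in\X_i\ominus\B_{r_i(l)},&&1\leq l<M,\\
 &W_i(z_i(M))\leq b_i(t).
\end{align*}
\end{problem}

Feasibility includes that $g_i$ is evaluated in its domain. As in \cite{NS}, a
feasible OCP is understood to have a minimizer. Its states, inputs, radii and
cost are denoted by $x_i^\star(l|t)$, $u_i^\star(l|t)$, $r_i^\star(l|t)$ and
$J_i^\star(t)$. We also set
\[
 r_i^\star(M|t):=L_{i,1}r_i^\star(M-1|t)+\mathcal B_i(M-1|t).
\]
The applied input is $u_i(t)=u_i^\star(0|t)$. The first packet entry is exact,
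so feasibility of all OCPs at time $t$ implies
\begin{equation}\label{eq:first}
 u(t)\in\U,\qquad x(t+1)=x^\star(1|t)\in\X.
\end{equation}
We call a closed-loop execution \emph{feasible} if all OCPs are feasible at all
times.

\section{Feasibility and Stability Guarantees}\label{sec:guarantees}

The prediction made at time $t$ is compared first with a candidate for time
$t+1$, and then with the trajectory that actually occurs.

\subsection{Recursive feasibility}
Suppose that the OCPs are feasible at time $t$. Starting from
$\tilde x_i(0)=x_i(t+1)$ and $\tilde r_i(0)=\chi_i(0)=0$, define for
$0\leq l<M-1$
\begin{align*}
 \tilde x_i(l+1)&:=g_i\bigl(\tilde x_i(l),\bar x_{\Ni}(l|t+1),
                             u_i^\star(l+1|t)\bigr),\\
 \tilde r_i(l+1)&:=L_{i,1}\tilde r_i(l)+\mathcal B_i(l|t+1),\\
 \chi_i(l+1)&:=L_{i,1}\chi_i(l)+d_i(l|t+1).
\end{align*}
The next conditions are \cite[Assumption~4 and Problem~2]{NS}. The proof below
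shows that the first one makes $\tilde x_i$ well defined.

\begin{assumption}[Shift margin and terminal test]\label{ass:shift}
For every $i$:
\begin{enumerate}[(i)]
\item $x_i^\star(l+1|t)\in\X_i\ominus\B_{\chi_i(l)+\tilde r_i(l)}$ for
$1\leq l<M$;
\item some $\tilde v_i\in\U_i$ satisfies
$W_i\bigl(g_i(\tilde x_i(M-1),\bar x_{\Ni}(M-1|t+1),\tilde v_i)\bigr)
\leq b_i(t+1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Recursive feasibility and constraint satisfaction]
\label{thm:feas}
If the OCPs are feasible at time $t$ and Assumption~\ref{ass:shift} holds for
the transition to $t+1$, then they are feasible at time $t+1$. Hence an
initially feasible execution that satisfies Assumption~\ref{ass:shift} at every
transition is feasible. Every feasible execution with $x(0)\in\X$ satisfies
$x(t)\in\X$ and $u(t)\in\U$ for all $t\in\Zp$.
\end{theorem}

\begin{proof}
By \eqref{eq:first} and (i), the new packet entries satisfy the state
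constraints, and $\tilde x_i(0)=x_i^\star(1|t)\in\X_i$. We claim that, for
$0\leq l<M$,
\[
 \|\tilde x_i(l)-x_i^\star(l+1|t)\|\leq\chi_i(l),\qquad
 \tilde x_i(l)+\B_{\tilde r_i(l)}\subseteq\X_i.
\]
Both statements hold for $l=0$. If they hold for some $l<M-1$, then
$\tilde x_i(l+1)$ is defined and \eqref{eq:lip} gives the first statement for
$l+1$. The triangle inequality and (i) then give the second. Thus the shifted
inputs followed by $\tilde v_i$, with radii $\tilde r_i$, satisfy the state
constraints at time $t+1$. The other constraints hold by construction and by
(ii). The last assertion follows from \eqref{eq:first}.
\end{proof}

\subsection{Stability guarantees}
Along a feasible execution, let $s_i(0|t):=0$ and, for $0\leq l<M$,
\begin{align*}
 e_i(l|t)&:=L_{i,2}\|x_{\Ni}(t+l)-\bar x_{\Ni}(l|t)\|_\infty
            +L_{i,3}\|u_i(t+l)-u_i^\star(l|t)\|,\\
 s_i(l+1|t)&:=L_{i,1}s_i(l|t)+[e_i(l|t)-\mathcal B_i(l|t)]_+.
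\end{align*}
With $E_i:=r_i^\star+s_i$, the terminal and intermediate mismatch bounds of
\cite{NS} are
\[
 \rho(t):=\max_iE_i(M|t),\qquad
 \varepsilon(t):=\max_{0\leq l<M}\Bigl(\sum_iE_i(l|t)^2\Bigr)^{1/2}.
\]
The controller enters the stability proofs only through the next lemma.

\begin{lemma}[Prediction estimates]\label{lem:pred}
Let $V$ and $\alpha$ be given by \eqref{eq:V}. Every feasible execution satisfies
\begin{align}
 \|x_i(t+l)-x_i^\star(l|t)\|&\leq E_i(l|t),&&0\leq l\leq M,\label{eq:error}\\
 V(x^\star(l|t))&\leq\max_i\sigma_i^{-1}(J_i^\star(t)),&&0\leq l<M,
 \label{eq:cost}\\
 V(x^\star(M|t))&\leq\alpha(V(x(t))).\label{eq:terminal}
\end{align}
\end{lemma}

\begin{proof}
Adding the recursions for $r_i^\star$ and $s_i$ gives
$E_i(l+1|t)\geq L_{i,1}E_i(l|t)+e_i(l|t)$. By \eqref{eq:lip}, the left side of
\eqref{eq:error} satisfies the reverse inequality. Both sides start at zero,
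which proves \eqref{eq:error}. Each stage cost is at most $J_i^\star(t)$, which
gives \eqref{eq:cost}. Inserting $W_j(x_j(t))\leq\sigma_j(V(x(t)))$ in the
terminal constraint gives \eqref{eq:terminal}.
\end{proof}

Under Assumption~\ref{ass:sg}, fix a compact set $\mathcal Z\subset\R^n$, any
scaling with \eqref{eq:scaling}, and any $\omega_V\in\Kinf$ with
\eqref{eq:modulus}. These exist by Lemmas~\ref{lem:scaling}
and~\ref{lem:compact}. Fix also arbitrary cost benchmarks $\psi_i\in\Kinf$, and
put
\begin{align*}
 \widehat\alpha&:=\tfrac12(\id+\alpha),\qquad
 \kappa_{\rm int}:=\max_i\sigma_i^{-1}\circ(2\psi_i)\circ\ul\alpha_V^{-1},\\
 \Delta(t)&:=\max_i\sigma_i^{-1}\bigl(2[J_i^\star(t)-\psi_i(\|x(t)\|)]_+\bigr)
             +\omega_V(\varepsilon(t)).
\end{align*}
Then $\widehat\alpha,\kappa_{\rm int}\in\Kinf$ and $\alpha<\widehat\alpha<\id$.
The offset in \cite{NS} is the case
$\psi_i=\sum_{l=0}^{M-1}\ol\alpha_i\circ\kappa_l^q$, where $\kappa_0^q=\id$ and
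the $\kappa_l^q$ are the growth bounds of the admissible feedback assumed there.

\begin{theorem}[Practical estimate, convergence and asymptotic stability]
\label{thm:stab}
Let Assumption~\ref{ass:sg} hold, with the data fixed above. There is
$\widehat\gamma\in\Kinf$ such that every feasible execution whose states $x(t)$
and predictions $x^\star(0|t),\ldots,x^\star(M|t)$ lie in $\mathcal Z$ satisfies,
for all $t,k\in\Zp$ and $0\leq l<M$,
\begin{align}
 V(x(t+M))&\leq\max\{\widehat\alpha(V(x(t))),\widehat\gamma(\rho(t))\},
 \label{eq:main}\\
 V(x(t+l))&\leq\kappa_{\rm int}(V(x(t)))+\Delta(t),\label{eq:inter}\\
 V(x(l+kM))&\leq\max\Bigl\{\widehat\alpha^k(V(x(l))),
 \max_{0\leq q<k}\widehat\alpha^{k-1-q}\circ\widehat\gamma(\rho(l+qM))\Bigr\}.
 \label{eq:iter}
\end{align}
In \eqref{eq:iter}, $V(x(l))$ may be replaced by
$\kappa_{\rm int}(V(x(0)))+\Delta(0)$. Moreover:
\begin{enumerate}[(i)]
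\item If $\limsup_{t\to\infty}\rho(t)\leq\bar\rho<\infty$, then
\[
 \limsup_{t\to\infty}V(x(t))\leq\widehat\gamma(\bar\rho),\qquad
 \limsup_{t\to\infty}\|x(t)\|\leq\ul\alpha_V^{-1}(\widehat\gamma(\bar\rho)).
\]
\item If $\rho(t)\to0$, then $V(x(t))\to0$ and $x(t)\to0$.
\item If $\rho\equiv0$, then
$V(x(l+kM))\leq\widehat\alpha^k\bigl(\kappa_{\rm int}(V(x(0)))+\Delta(0)\bigr)$.
\item For each $\delta\in\Kinf$ there is $\beta\in\KL$ such that all such
executions with $\rho\equiv0$ and $\Delta(0)\leq\delta(V(x(0)))$ satisfy
$\|x(t)\|\leq\beta(\|x(0)\|,t)$. Thus the origin is asymptotically stable on any
domain on which these conditions hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the compact set
\[
 \mathcal C:=\bigl\{(\xi,y,z)\in\mathcal Z^3:
 V(z)\leq\alpha(V(\xi)),\ \ V(y)\geq\widehat\alpha(V(\xi))\bigr\}.
\]
At a point of $\mathcal C$ with $y=z$ we have
$\widehat\alpha(V(\xi))\leq V(y)\leq\alpha(V(\xi))$. This forces $V(\xi)=0$ and
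hence $V(y)=0$. Lemma~\ref{lem:compact} therefore gives $\widehat\gamma\in\Kinf$
with
\[
 V(y)\leq\widehat\gamma(\|y-z\|_\infty)\qquad\text{on }\mathcal C.
\]
If $V(x(t+M))\geq\widehat\alpha(V(x(t)))$, then
$(x(t),x(t+M),x^\star(M|t))\in\mathcal C$ by \eqref{eq:terminal}, and so
$V(x(t+M))\leq\widehat\gamma(\rho(t))$ by \eqref{eq:error}. This proves
\eqref{eq:main}, and induction on $k$ gives \eqref{eq:iter}.

By \eqref{eq:modulus}, \eqref{eq:error} and \eqref{eq:cost},
\[
 V(x(t+l))\leq\max_i\sigma_i^{-1}(J_i^\star(t))+\omega_V(\varepsilon(t)).
\]
Now use $J\leq\max\{2\psi,2[J-\psi]_+\}$ with $J=J_i^\star(t)$ and
$\psi=\psi_i(\|x(t)\|)$. Together with \eqref{eq:Vbounds}, this gives
\eqref{eq:inter}. Its case $t=0$ gives the stated replacement in
\eqref{eq:iter}, and hence (iii).

For (i), the number $v:=\limsup_{t\to\infty}V(x(t))$ is finite because
$\mathcal Z$ is compact. Taking the limit superior in \eqref{eq:main} yields
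$v\leq\max\{\widehat\alpha(v),\widehat\gamma(\bar\rho)\}$. Since
$\widehat\alpha<\id$, we get $v\leq\widehat\gamma(\bar\rho)$, and
\eqref{eq:Vbounds} gives the bound on the norm. Item (ii) is the case
$\bar\rho=0$.

Finally, (iv) follows from (iii) and \eqref{eq:Vbounds} with
\[
 \beta(\cdot,t):=\ul\alpha_V^{-1}\circ\widehat\alpha^{\lfloor t/M\rfloor}
 \circ(\kappa_{\rm int}+\delta)\circ\ol\alpha_V.
\]
This function is of class $\KL$, because the iterates $\widehat\alpha^k(s)$
decrease to a fixed point of $\widehat\alpha$, which must be zero.
\end{proof}

\begin{remark}
Together with \eqref{eq:Vbounds}, \eqref{eq:modulus} and
Theorem~\ref{thm:feas}, Theorem~\ref{thm:stab} contains
\cite[Propositions~4 and~5, Lemma~4]{NS}. The proofs of \eqref{eq:main} and
\eqref{eq:inter} at time $t$ use only the states on $[t,t+M]$ and the prediction
made at $t$. They therefore also apply when containment in $\mathcal Z$ is known
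only on that window. The proof works for every $\widehat\alpha\in\Kinf$ with
$\alpha<\widehat\alpha<\id$, with $\widehat\gamma$ depending on this choice and on
$\mathcal Z$.
\end{remark}

\section{Constrained linear networks}\label{sec:linear}

For quadratic local functions and linear gains, $\sqrt V$ is a norm, and the
triangle inequality takes the place of Lemma~\ref{lem:compact}. Let
\[
 g_i(x_i,x_{\Ni},u_i)=A_{ii}x_i+\sum_{j\in\Ni}A_{ij}x_j+B_iu_i,
\]
so that \eqref{eq:lip} holds globally, for example with $L_{i,1}=\|A_{ii}\|$,
$L_{i,2}=\sum_{j\in\Ni}\|A_{ij}\|$ and $L_{i,3}=\|B_i\|$. Let
$\X_i=\{z:F_iz\leq f_i\}$ and let $\U_i$ be a polyhedron. Take
$W_i(z)=z^\top P_iz$ with $P_i\succ0$, and $\gamma_{ij}(s)=a_{ij}s$ with
$a_{ij}\geq0$. Suppose that
\begin{equation}\label{eq:lp}
 a_{ij}p_j\leq\theta p_i\qquad\text{for all }i,j,
\end{equation}
for some $p_i>0$ and $\theta\in(0,1)$. This is what the linear program in
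hypothesis (L1) of \cite[Theorem~3]{NS} returns. With $\sigma_i(s)=p_is$, we have
$\alpha\leq\theta\id$, $V(x)=\max_ix_i^\top P_ix_i/p_i$, and
\begin{equation}\label{eq:quad}
 c_V\|x\|^2\leq V(x)\leq c_P\|x\|_\infty^2,\qquad
 c_V:=\min_i\frac{\lambda_{\min}(P_i)}{\ell p_i},\quad
 c_P:=\max_i\frac{\lambda_{\max}(P_i)}{p_i}.
\end{equation}

Fix $c_{q,i}>0$, $\nu_{\rm int}>0$, and $\nu_M>0$ with $(1+\nu_M)\theta<1$. Define
\begin{align*}
 a_L&:=(1+\nu_M)\theta,\qquad b_L:=(1+\nu_M^{-1})c_P,\\
 c_q&:=\max_i\frac{c_{q,i}}{p_i},\qquad
 \kappa_L:=(1+\nu_{\rm int})\frac{c_q}{c_V},\\
 \delta_J^L(t)&:=\max_i\frac{[J_i^\star(t)-c_{q,i}\|x(t)\|^2]_+}{p_i},\qquad
 \varepsilon_L(t):=\max_{0\leq l<M}\max_iE_i(l|t),\\
 \Delta_L(t)&:=(1+\nu_{\rm int})\delta_J^L(t)
               +(1+\nu_{\rm int}^{-1})c_P\varepsilon_L(t)^2.
\end{align*}
The constants of \cite{NS} are obtained for
$c_{q,i}=\sum_{l=0}^{M-1}\|P_i^{1/2}S_i(A+BK)^l\|^2$. Here $A,B$ are the network
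matrices, $S_ix=x_i$, and $K$ is the feedback gain chosen there.

\begin{theorem}[Linear networks]\label{thm:linear}
In this setting, let \eqref{eq:lp} hold and let the OCPs be feasible at $t=0$.
Suppose that, at every transition and for every $i$,
\begin{equation}\label{eq:rows}
 F_{i,k}x_i^\star(l+1|t)+\|F_{i,k}\|\bigl(\chi_i(l)+\tilde r_i(l)\bigr)
 \leq f_{i,k}
\end{equation}
for all rows $k$ and $1\leq l<M$, and that some $\tilde v_i\in\U_i$ satisfies
\begin{equation}\label{eq:socp}
 \bigl\|P_i^{1/2}g_i\bigl(\tilde x_i(M-1),\bar x_{\Ni}(M-1|t+1),
 \tilde v_i\bigr)\bigr\|\leq\sqrt{b_i(t+1)}.
\end{equation}
Then, for all $t,k\in\Zp$ and $0\leq l<M$:
\begin{enumerate}[(a)]
\item the execution is feasible, $u(t)\in\U$ and $x(t+1)\in\X$, so the
constraints hold at all times if $x(0)\in\X$;
\item $V(x(t+l))\leq\kappa_LV(x(t))+\Delta_L(t)$;
\item $V(x(t+M))\leq a_LV(x(t))+b_L\rho(t)^2$;
\item $V(x(l+kM))\leq a_L^k\bigl(\kappa_LV(x(0))+\Delta_L(0)\bigr)
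+b_L\sum_{q=0}^{k-1}a_L^{k-1-q}\rho(l+qM)^2$;
\item if $\limsup_{t\to\infty}\rho(t)\leq\bar\rho<\infty$, then
\[
 \limsup_{t\to\infty}V(x(t))\leq\frac{b_L\bar\rho^2}{1-a_L},\qquad
 \limsup_{t\to\infty}\|x(t)\|\leq\sqrt{\frac{b_L}{c_V(1-a_L)}}\,\bar\rho;
\]
\item if $\rho(t)\to0$, then $x(t)\to0$;
\item if $\rho\equiv0$ and $\Delta_L(0)\leq d_\Delta V(x(0))$ on a domain, for a
constant $d_\Delta\geq0$, then
$V(x(l+kM))\leq a_L^k(\kappa_L+d_\Delta)V(x(0))$, and the origin is
asymptotically stable on that domain.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality, \eqref{eq:rows} implies
Assumption~\ref{ass:shift}(i), while \eqref{eq:socp} is
Assumption~\ref{ass:shift}(ii). Theorem~\ref{thm:feas} and \eqref{eq:first}
give (a).

Since $\sqrt V$ is a norm, \eqref{eq:quad} gives, for every $\nu>0$,
\[
 V(y)\leq\bigl(\sqrt{V(z)}+\sqrt{c_P}\,\|y-z\|_\infty\bigr)^2
 \leq(1+\nu)V(z)+(1+\nu^{-1})c_P\|y-z\|_\infty^2.
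\]
Take $y=x(t+l)$ and $z=x^\star(l|t)$, and apply Lemma~\ref{lem:pred}. For $l<M$
we have $V(z)\leq(c_q/c_V)V(x(t))+\delta_J^L(t)$ and
$\|y-z\|_\infty\leq\varepsilon_L(t)$, so $\nu=\nu_{\rm int}$ gives (b). For $l=M$
we have $V(z)\leq\theta V(x(t))$ and $\|y-z\|_\infty\leq\rho(t)$, so $\nu=\nu_M$
gives (c). Iterating (c), starting from (b) at $t=0$, gives (d).

In (e), $\rho$ is bounded, so $v:=\limsup_{t\to\infty}V(x(t))$ is finite by (d).
Then (c) gives $v\leq a_Lv+b_L\bar\rho^2$. With \eqref{eq:quad}, this proves (e),
and (f) is the case $\bar\rho=0$. The inequality in (g) is a special case of (d),
and \eqref{eq:quad} turns it into the $\KL$ estimate
\[
 \|x(t)\|\leq\sqrt{c_P(\kappa_L+d_\Delta)/c_V}\;
 a_L^{\lfloor t/M\rfloor/2}\,\|x(0)\|.\qedhere
\]
\end{proof}

\begin{remark}
Items (a)--(g) contain the items with the same labels in
\cite[Theorem~3]{NS}. The feasibility hypotheses are (L3) there. The gain
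certificates in (L1) and the admissibility condition (L2) guide the design of
the controller, but are not needed once \eqref{eq:lp} and (L3) hold.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
This paper gave a self-contained proof of the feasibility and stability
guarantees of Noroozi and Sharifi. The stability argument uses three
inequalities for the predictions. Elimination supplies the scaling functions,
compactness gives the maximum estimate, and a limit superior gives the
asymptotic bounds. In the linear-quadratic case, the triangle inequality
replaces compactness. As in the original work, the guarantees are conditional.
The transition tests, the compact operating set in the nonlinear case, and any
bounds on the mismatch and the initial offset have to be verified for the
application at hand.

\begin{thebibliography}{99}

\bibitem{Scattolini.2009}
R.~Scattolini, ``Architectures for distributed and hierarchical model predictive
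control -- a review,'' \emph{J. Process Control}, vol.~19, no.~5, pp.~723--731,
2009.

\bibitem{Geiselhart.2014}
R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An alternative converse
Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.},
vol.~70, pp.~49--59, 2014.

\bibitem{Geiselhart.2015}
R.~Geiselhart, M.~Lazar, and F.~R. Wirth, ``A relaxed small-gain theorem for
interconnected discrete-time systems,'' \emph{IEEE Trans. Autom. Control},
vol.~60, no.~3, pp.~812--817, 2015.

\bibitem{Noroozi.2020}
N.~Noroozi, R.~Geiselhart, L.~Gr\"une, and F.~R. Wirth, ``Control of
discrete-time nonlinear systems via finite-step control Lyapunov functions,''
\emph{Syst. Control Lett.}, vol.~138, 104631, 2020.

\bibitem{NS}
N.~Noroozi and M.~Sharifi, ``Distributed model predictive control via
finite-step control Lyapunov functions,'' arXiv:2608.22382, 2026.

\bibitem{Ruffer.2010}
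B.~S. R\"uffer, ``Monotone inequalities, dynamical systems, and paths in the
positive orthant of Euclidean $n$-space,'' \emph{Positivity}, vol.~14, no.~2,
pp.~257--283, 2010.

\bibitem{Jiang.1996}
Z.-P. Jiang, I.~M.~Y. Mareels, and Y.~Wang, ``A Lyapunov formulation of the
nonlinear small-gain theorem for interconnected ISS systems,''
\emph{Automatica}, vol.~32, no.~8, pp.~1211--1215, 1996.

\bibitem{Dashkovskiy.2010}
S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``Small gain theorems for
large scale systems and construction of ISS Lyapunov functions,''
\emph{SIAM J. Control Optim.}, vol.~48, no.~6, pp.~4089--4118, 2010.

\bibitem{Karafyllis.2011}
I.~Karafyllis and Z.-P. Jiang, ``A vector small-gain theorem for general
non-linear control systems,'' \emph{IMA J. Math. Control Inform.}, vol.~28,
no.~3, pp.~309--344, 2011.

\bibitem{Ruffer.2016}
B.~S. R\"uffer, ``Nonlinear left and right eigenvectors for max-preserving
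maps,'' arXiv:1609.06217, 2016.

\bibitem{Kosmykov.2012}
S.~Dashkovskiy and M.~Kosmykov, ``Reduction of the small gain condition for
large-scale interconnections,'' arXiv:1206.6696, 2012.

\bibitem{Tiwari.2009}
S.~Tiwari, Y.~Wang, and Z.-P. Jiang, ``A nonlinear small-gain theorem for
large-scale time delay systems,'' arXiv:0911.1141, 2009.

\bibitem{Schrijver.1986}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Kellett.2014}
C.~M. Kellett, ``A compendium of comparison function results,''
\emph{Math. Control Signals Syst.}, vol.~26, no.~3, pp.~339--374, 2014.

\bibitem{Jiang.2001}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear
systems,'' \emph{Automatica}, vol.~37, no.~6, pp.~857--869, 2001.

\bibitem{Teel.1996}
A.~R. Teel, ``A nonlinear small gain theorem for the analysis of control systems
with saturation,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~9,
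pp.~1256--1270, 1996.

\end{thebibliography}

\end{document}
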